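# TruncCUR: A minimax-optimal algorithm for two-cost budgeted matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-cost matrix completion, a fixed budget is divided between cheap, noisy columns and expensive, accurate entries of an $m\times n$ matrix of rank $r$. The guarantee of Hu, Gittens and Magdon-Ismail for this problem assumes a dense matrix, depends on its condition number, and has an error floor that no budget removes. We give an algorithm that uses $d$ columns and $s$ rows, with noise variances $\sigma_c^2$ and $\sigma_e^2$, and has squared error $O(rmn(\sigma_c^2/d+\sigma_e^2/s))$. It needs only an incoherent row space. Under mild oversampling the leading constant is one, and no adaptive procedure that reads a small fraction of the rows and columns can lower it. This gives the asymptotically optimal split of the budget between columns and rows, which was an open problem. We also prove lower bounds for arbitrary adaptive procedures, and find, up to a constant factor, the smallest budget at which recovery is possible.

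## 1 Introduction

Matrix completion asks for a low-rank matrix $A\in\mathbb R^{m\times n}$ given few observations of it. The usual measure of effort is the number of observations. When several instruments with different prices and accuracies are available, total cost is the better measure, and choosing what to buy becomes part of the problem.

Hu, Gittens and Magdon-Ismail [1] formalized this with two instruments: one returns a whole column with high noise, and the other returns one entry with low noise. Their noisyCUR algorithm regresses $s$ accurately observed rows on $d$ noisy columns. Its guarantee needs $d$ to grow with the squared condition number and $s$ to exceed $d\log d$. The error bound is always at least $48mn\sigma_e^2$. They give no lower bound, and they ask how $d$ and $s$ should be chosen.

This paper shows that the minimax squared error with $d$ columns and $s$ rows is

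$$
(1+o(1))\;rmn\left(\frac{\sigma_c^2}{d}+\frac{\sigma_e^2}{s}\right) \tag{1}
$$

when $\beta r\log(10r)\ll\min\{d,m\}$, $d\ll n$ and $r\ll s\ll m$, where $\beta$ is the incoherence. The upper bound is attained by a polynomial-time algorithm, truncCUR. It is uniform over the singular values of $A$, including those at or below the noise level. The lower bound allows rows and columns to be chosen adaptively.

We then compare with all adaptive procedures, including those that scatter their entry queries. Suppose that columns are the cheaper source of precision. Then truncCUR is asymptotically within a factor of two of the best procedure, and the factor tends to one as the price advantage of columns grows.

Section 2 describes the model and earlier work. Section 3 presents the algorithm and its guarantee. Section 4 gives the lower bounds and the budget allocation, and Section 5 lists what remains open. The structural lemmas are proved in the supplement that follows the references.

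## 2 Problem Statement

### 2.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i(A)$ for the $i$th largest singular value, and $\kappa=\sigma_1(A)/\sigma_r(A)$. The semidefinite order is $\preceq$, and $e_i$ is a standard basis vector. Projectors are orthogonal, logarithms are natural, and $1\le r\le\min\{m,n\}$. The symbols $O$, $\Theta$ and $\asymp$ hide only absolute constants.

### 2.2 Problem formulation

The observation model is that of [1].

- A *column query* costs $p_c$ and returns a column of $A$ with $\mathcal N(0,\sigma_c^2)$ noise in each entry.
- An *entry query* costs $p_e$ and returns an entry of $A$ with $\mathcal N(0,\sigma_e^2)$ noise.
- A *row query* is the $n$ entry queries of one row, and costs $np_e$.

Here $0<p_c<mp_e$ and $0<\sigma_e<\sigma_c$. All noise variables are independent, also when a query is repeated. A *procedure* makes a bounded number of queries and outputs an estimate $\overline A$. Each query may depend on earlier answers and on internal randomness. A procedure has budget $B$ if its total cost never exceeds $B$.

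### 2.3 Related Work

The closest work is [1], and we know of no later improvement of its theorem. Learning a subspace from a few columns and then fitting the other columns to it is a familiar plan [2,3,4]. Without noise, Hariri [5] recently determined the order of the number of entries that nonadaptive designs need.

Sharp constants for noisy rows and columns are known when the signal is strong. Bai and Ng [6] and Yan and Wainwright [7] study a given pattern of observed rows and columns, with conditions on both singular spaces and on $\sigma_r(A)$. The latter prove matching local lower bounds. Huang [8] computes the leading mean-square error of rank-truncated CUR, for a fixed matrix and fixed indices, as the noise tends to zero. These results do not cover weak singular values, two prices, or adaptive competitors.

Our proofs use several existing ideas.

- Luo, Han and Zhang [9] bound the error of projecting onto an empirical singular space by twice the noise norm. This would lose a factor of four in the first term of (1). Lemma 1 is a refinement that avoids the loss.
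- Our pilot regression is Algorithm 4.1 of Dolbeault and Chkifa [10], which builds on the barrier method [11] and on its use in active regression [12]. The sharp excess error $r/s$ for regression on a known subspace also appears in [10], in expectation. We obtain a version that holds in probability using shrinked leverage scores [13], which noisyCUR also uses.
- Our lower bounds combine local linearization with the Gaussian linear model, as in [7,14], and use a prior to handle adaptivity, as in [15]. Hidden-block constructions like that of Lemma 4 go back to Candès and Tao [16].

## 3 The truncCUR algorithm

**Algorithm 1 (truncCUR).** *Input:* integers $r$, $k\ge r$, $d\ge k$ and $s\ge16r$.

1. Put $t=\lfloor d/k\rfloor$ and $k'=\lceil d/t\rceil$. Write $d=t_1+\dots+t_{k'}$ with integers $1\le t_l\le t$.
2. For each $l$, draw an independent uniform column index $j_l$ and query that column $t_l$ times. Column $l$ of $\tilde C$ is the sum of the answers divided by $\sqrt{t_l}$.
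3. Let $\hat U$ contain $r$ leading left singular vectors of $\tilde C$. Put $u_i=\hat U^Te_i$ and $\pi_i=\frac{\|u_i\|_2^2}{2r}+\frac1{2m}$.
4. *(Pilot.)* Set $H=rI_r$ and repeat the following $4r$ times.
   - Compute $F=(H-\frac12I)^{-1}$ and $g_i=u_i^T\big(\frac{F^2}{\operatorname{tr}F-1}-F\big)u_i$ for all $i$.
   - Draw $i$ with probability proportional to $\max\{g_i,0\}$. Query row $i$ and give the answer weight $w=1/g_i$.
   - Replace $H$ by $H-\frac12I+wu_iu_i^T$.
5. Let $X\in\mathbb R^{r\times n}$ minimize $\sum_a w_a\|y_a-X^Tu_{i_a}\|_2^2$, where $i_a,y_a,w_a$ are the pilot indices, answers and weights.
6. *(Two corrections.)* For $q=s_1:=\lceil\sqrt{rs}\rceil$ and then for $q=s_2:=s-4r-s_1$, query $q$ rows $i_1,\dots,i_q$ drawn independently from $\pi$. With answers $y_1,\dots,y_q$, update
$$X\leftarrow X+\frac1q\sum_{a=1}^q\frac{u_{i_a}(y_a-X^Tu_{i_a})^T}{\pi_{i_a}}.$$
7. Return $\overline A=\hat UX$.

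The algorithm departs from noisyCUR in three ways. It samples only $k'\in[k,2k]$ column indices, and spends further column queries on averaging. It regresses on $r$ vectors instead of $d$, so $s$ need not grow with $d$. Finally, its row stage works with $O(r)$ rows and averages out the entry noise when given more.

The cost is $dp_c+snp_e$, as for noisyCUR. Computing the factors takes one SVD of an $m\times k'$ matrix and $O(md+mr^3+snr)$ further arithmetic operations.

**Definition 1.** For $\beta\ge1$, let $\mathcal M$ be the set of $m\times n$ matrices of the form $A=LV^T$, where $L\in\mathbb R^{m\times r}$ is arbitrary, $V\in\mathbb R^{n\times r}$ has orthonormal columns, and $\|V^Te_j\|_2^2\le\beta r/n$ for all $j$. Put $\bar k=\beta r\log(10r)$.

This is the incoherence condition of [1], except that rank below $r$ is also allowed.

**Theorem 1.** *Let $A\in\mathcal M$, $\varepsilon,\eta\in(0,1)$ and $\delta\in(0,1/3)$. Run Algorithm 1 with*

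$$
k=\left\lceil \frac{2\beta r}{\varepsilon^2}\log\frac r\delta\right\rceil,\qquad d\ge k,\qquad s\ge16r .
$$

*With probability at least $1-3\delta-\eta$,*

$$
\|A-\overline A\|_F^2\le\Gamma\, rmn\left[\frac{(1+4\sqrt{k/m})^2}{1-\varepsilon}\cdot\frac{\sigma_c^2}{d}+\frac{\sigma_e^2}{s}\right],
$$

*where*

$$
\Gamma=\left(1+\frac{52}{\eta}\sqrt{\frac rs}\right)\left(1+\sqrt{\frac{2\log(1/\delta)}{n}}\right)^2 .
$$

If $\bar k=o(\min\{d,m\})$, $r=o(s)$ and $n\to\infty$, we can let $\varepsilon,\delta,\eta$ tend to zero slowly. This gives the upper bound (1) with probability tending to one. Fixed parameters give the following simpler statement, which also covers matrices that are only approximately of low rank.

**Corollary 1.** *Let $A=A_0+E$ with $A_0\in\mathcal M$ and $E$ arbitrary. Suppose that $\bar k\le m$, $d\ge14\bar k$ and $s\ge16r$, and take $k=\lceil8\beta r\log(40r)\rceil$. With probability at least $0.9$,*

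$$
\|A-\overline A\|_F^2=O\!\left(\|E\|_F^2+rmn\Big(\frac{\sigma_c^2}{d}+\frac{\sigma_e^2}{s}\Big)\right).
$$

**Comparison of the noisyCUR and truncCUR guarantees.** Theorem 1 of [1] assumes in addition that half of the entries satisfy $|a_{ij}|\ge c$, so that $\|A\|_F^2\ge c^2mn/2$. With precision parameter $\varepsilon_0$, its error bound is at least

$$
41\varepsilon_0\|A\|_F^2+12\varepsilon_0\frac{\sigma_e^2}{\sigma_c^2}\,d\,\sigma_r(A)^2\ \ge\ 41\varepsilon_0\|A\|_F^2+48\,mn\sigma_e^2 .
$$

The inequality follows from its requirement $d\ge 8r\kappa^2\sigma_c^2/(c^2\varepsilon_0)$. The bound improves on the zero estimate only if $\varepsilon_0<1/41$, and its proof assumes $d\le m$. In that range its hypotheses imply those of Corollary 1. With the same $d$ and $s$, truncCUR therefore has squared error

$$
O\!\left(\frac{\varepsilon_0}{\kappa^2}\|A\|_F^2+\frac rs\,mn\sigma_e^2\right).
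$$

**Comparison of budget requirements.** For a dense matrix, the two results need the following resources to guarantee $\|A-\overline A\|_F^2\le\varepsilon_0\|A\|_F^2$ with constant probability.

| | noisyCUR [1] | truncCUR |
|---|---|---|
| Columns $d$ | $\Theta\big(\bar k/\varepsilon_0^{2}+r\kappa^2\sigma_c^2/(c^2\varepsilon_0)\big)$ | $O\big(\bar k+r\sigma_c^2/(c^2\varepsilon_0)\big)$ |
| Rows $s$ | $\Theta\big(d\log d/\varepsilon_0^{2}\big)$ | $O\big(r+r\sigma_e^2/(c^2\varepsilon_0)\big)$ |
| Limit on accuracy | $\varepsilon_0\ge48mn\sigma_e^2/\lVert A\rVert_F^2$ | none |

The number of expensive rows falls from at least order $\varepsilon_0^{-4}$ to order $\varepsilon_0^{-1}$. It no longer depends on $\beta$, $\kappa$ or $\sigma_c$, and it has no logarithmic factor.

### 3.1 Proof of Theorem 1

The proof rests on two structural results. The first is deterministic and needs no gap between singular values.

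**Lemma 1.** *Let $P$ project onto $r$ leading left singular vectors of a matrix $Y$. For every projector $\Pi$ of rank $r$,*

$$\|(I-P)\Pi Y\|_2\le\|(I-\Pi)Y\|_2 .$$

The second describes the row stage.

**Lemma 2.** *Fix any $A\in\mathbb R^{m\times n}$ and any $\hat U\in\mathbb R^{m\times r}$ with orthonormal columns. Put $\rho=\|(I-\hat U\hat U^T)A\|_F^2$. If $s\ge16r$, then steps 4–7 are well defined, and with probability at least $1-\delta-\eta$,*

$$\|A-\overline A\|_F^2\le\Gamma\left(\rho+rmn\sigma_e^2/s\right).$$

We also use two standard facts.

**(F1)** [17] Let $S_l$ be independent $r\times r$ matrices with $0\preceq S_l\preceq bI$ and $\sum_l\mathbb ES_l=\mu I$. Then $\sum_lS_l\succeq(1-\varepsilon)\mu I$ except with probability at most $re^{-\varepsilon^2\mu/(2b)}$.

**(F2)** [18] A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $b\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. A standard Gaussian $m\times k'$ matrix has expected spectral norm at most $\sqrt m+\sqrt{k'}$.

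*Proof of Theorem 1.* Let $M\in\mathbb R^{n\times k'}$ have columns $\sqrt{t_l}\,e_{j_l}$. Then $\tilde C=C+G$, where $C=AM$, and $G$ is independent of $M$ with i.i.d. $\mathcal N(0,\sigma_c^2)$ entries. Put $P=\hat U\hat U^T$.

We first pass from $A$ to $C$. Apply (F1) to $S_l=t_lV^Te_{j_l}e_{j_l}^TV$, with $\mu=d/n$ and $b=(d/k)\beta r/n$. Except with probability $\delta$, we get $CC^T\succeq(1-\varepsilon)\frac dnAA^T$. Consequently

$$
\|(I-P)A\|_F^2\le\frac{n}{(1-\varepsilon)d}\|(I-P)C\|_F^2. \tag{2}
$$

Now condition on $M$. Choose a rank-$r$ projector $\Pi$ with $\Pi C=C$, and a matrix $W\in\mathbb R^{k'\times r}$ with orthonormal columns and $C=CWW^T$. We have $CW=\Pi\tilde CW-\Pi GW$ and $(I-\Pi)\tilde C=(I-\Pi)G$. Lemma 1 therefore gives

$$
\|(I-P)C\|_F=\|(I-P)CW\|_F\le\sqrt r\,f(G),\qquad f(G)=\|(I-\Pi)G\|_2+\frac{\|\Pi GW\|_F}{\sqrt r}.
$$

The function $f$ is $\sqrt2$-Lipschitz in the Frobenius norm, and $\mathbb Ef(G)\le\sigma_c(\sqrt m+\sqrt{k'}+\sqrt r)$. By (F2), except with probability $\delta$,

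$$
f(G)\le\sigma_c\left(\sqrt m+\sqrt{2k}+\sqrt r+2\sqrt{\log(1/\delta)}\right)\le\sigma_c(\sqrt m+4\sqrt k).
$$

The last step uses $k\ge2r$ and $k\ge2\log(1/\delta)$. Together with (2), this yields

$$
\rho\le\frac{rn\sigma_c^2(\sqrt m+4\sqrt k)^2}{(1-\varepsilon)d}.
$$

The row stage uses fresh randomness, so Lemma 2 applies conditionally on $\hat U$. A union bound finishes the proof. ∎

## 4 Optimality

We first show that the leading constant in Theorem 1 cannot be lowered.

**Theorem 2.** *Let $\beta>1$ and $\alpha=\max\{d/n,(r+s)/m\}<1$. Put $D=\lceil(1-\alpha)r\min\{m,n\}\rceil$. For every procedure that uses at most $d$ column queries and $s$ row queries, and every $x\in(0,1)$,*

$$
\inf_{A\in\mathcal M}\mathbb P_A\left(\|A-\overline A\|_F^2\le x(1-\alpha)^2\,rmn\Big(\frac{\sigma_c^2}{d}+\frac{\sigma_e^2}{s}\Big)\right)\le(xe^{1-x})^{D/2}.
$$

Since $xe^{1-x}<1$, Theorems 1 and 2 together prove (1).

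We turn to budgets. Let $\mathcal R(B)$ be the infimum of all $z$ such that some procedure with budget $B$ satisfies $\mathbb P_A(\|A-\overline A\|_F^2\le z)\ge0.9$ for every $A\in\mathcal M$. Define $\mathcal R_{\rm row}(B)$ in the same way for procedures that buy entries only as whole rows, as noisyCUR does. Put

$$
\tau_c=\frac{p_c\sigma_c^2}{m},\qquad\tau_e=p_e\sigma_e^2,\qquad B_0=\bar kp_c+rnp_e,\qquad
\Phi(\tau)=\frac{rmn}{B}\left(\sqrt{m\tau}+\sqrt{n\tau_e}\right)^2 .
$$

The numbers $\tau_c$ and $\tau_e$ are the prices of one unit of inverse variance per entry under the two instruments. We consider budgets too small to buy every column.

**Theorem 3.** *Let $\beta\ge4$, $\bar k\le\min\{m,n\}$ and $B\le np_c/2$. There is an absolute constant $C_0$ such that the following hold.*

*(a) If $B\le B_0/128$, then $\mathcal R(B)=\infty$.*

*(b) If $B\ge C_0B_0$, then $\mathcal R_{\rm row}(B)\asymp\Phi(\tau_c)$, and*

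$$
\mathcal R(B)\asymp\begin{cases}\Phi(\tau_c)&\text{if }\tau_c\le\tau_e\text{ or }B\le rmp_e/4,\\ \Phi(\tau_e)&\text{if }\tau_c>\tau_e\text{ and }B\ge C_0\bar kmp_e.\end{cases}
$$

*(c) Along any sequence of problems with $\bar k=o(m)$, $B_0=o(B)$ and $B=o(np_c)$,*

$$
\frac{1-o(1)}{1+\tau_c/\tau_e}\,\Phi(\tau_c)\le\mathcal R(B)\le\mathcal R_{\rm row}(B)=(1+o(1))\,\Phi(\tau_c).
$$

*If also $\tau_c=o(\tau_e)$ or $B=o(rmp_e)$, then $\mathcal R(B)=(1+o(1))\Phi(\tau_c)$. The upper bound is attained by truncCUR when it spends a fraction $\varphi+o(1)$ of the budget on columns, where*

$$
\varphi=\frac{\sigma_c\sqrt{p_c}}{\sigma_c\sqrt{p_c}+\sigma_e\sqrt{np_e}} .
$$

This answers the question of [1] in the minimax sense: up to a vanishing share of the budget, take $d=\varphi B/p_c$ and $s=(1-\varphi)B/(np_e)$. The proof of (b) shows that an even split, which needs no knowledge of the noise levels, loses only a constant factor.

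### 4.1 Proofs of Theorems 2 and 3

Fix $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with orthonormal columns, and with all squared row norms equal to $r/m$ and $r/n$ respectively. They exist by the Schur–Horn theorem. Let

$$T=\{Z_1V^T+UZ_2^T: Z_1\in\mathbb R^{m\times r},\ Z_2\in\mathbb R^{n\times r}\},$$

with the Frobenius inner product.

The *design* of a run records the number $d_j$ of queries to each column and the number $N_{ij}$ of queries to each entry. For a nonzero subspace $T'\subseteq T$ with projector $\mathcal P_{T'}$, define

$$
w_{ij}=\frac{d_j}{\sigma_c^2}+\frac{N_{ij}}{\sigma_e^2},\qquad
\operatorname{info}(T')=\sum_{i,j}w_{ij}\|\mathcal P_{T'}(e_ie_j^T)\|_F^2,\qquad
v(T')=\frac{(\dim T')^2}{\operatorname{info}(T')}\in(0,\infty].
$$

Two further structural results are needed. In the first, the subspaces may depend on the design. This is what accommodates adaptivity.

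**Lemma 3.** *Let $\beta>1$ and $0<L,D<\infty$. Suppose that for every design a procedure can produce there are mutually orthogonal subspaces $T_l\subseteq T$, each of dimension at least $D$, with $\sum_lv(T_l)\ge L$. Then for all $x\in(0,1)$,*

$$\inf_{A\in\mathcal M}\mathbb P_A(\|A-\overline A\|_F^2\le xL)\le(xe^{1-x})^{D/2}.$$

**Lemma 4.** *If $\beta\ge4$, $\bar k\le\min\{m,n\}$ and $B\le\bar kp_c/64$, then $\mathcal R(B)=\infty$.*

Consider a design with $d<n$ column queries and $N$ entry queries. We use three subspaces.

First, let $T_1=\{Z_1V^T:U^TZ_1=0\}$. Its dimension is $r(m-r)$, and $\|\mathcal P_{T_1}(e_ie_j^T)\|_F^2=(1-r/m)r/n$ for all $i,j$. Hence

$$
v(T_1)=\frac{r(m-r)mn}{dm/\sigma_c^2+N/\sigma_e^2}. \tag{3}
$$

Second, let $T_1'\subseteq T_1$ consist of the matrices that vanish wherever $N_{ij}>0$. Let $h$ be the smaller of $N/r$ and the number of rows containing an entry query. Each row imposes at most $r$ independent constraints, so $\dim T_1'\ge r(m-r-h)$. Entry queries contribute nothing to $\operatorname{info}(T_1')$, and column queries contribute at most $dmr/(n\sigma_c^2)$. If $r+h<m$, then

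$$
v(T_1')\ge\Big(1-\frac{r+h}{m}\Big)^2\frac{rmn\sigma_c^2}{d}. \tag{4}
$$

Third, let $T_2$ consist of the matrices $UZ_2^T$ that vanish on every column with $d_j>0$. It is orthogonal to $T_1$ and has dimension at least $r(n-d)$. Column queries contribute nothing to $\operatorname{info}(T_2)$, and entry queries contribute at most $Nr/(m\sigma_e^2)$. Hence

$$
v(T_2)\ge\Big(1-\frac dn\Big)^2\frac{rmn^2\sigma_e^2}{N}. \tag{5}
$$

*Proof of Theorem 2.* Every design has $h\le s$ and $N\le sn$. Apply Lemma 3 to $T_1'$ and $T_2$, using (4) and (5). ∎

*Proof of Theorem 3.* The hypotheses imply $r\le m/9$.

*Part (a).* Either $B\le\bar kp_c/64$, and Lemma 4 applies, or $B\le rnp_e/64$. In the second case $B<n\min\{p_c,rp_e\}$. So in every design some column $j$ has no column query and fewer than $r$ entry queries. Some nonzero matrix $Uye_j^T$ then vanishes at every observed position, and its span has $v=\infty$. Lemma 3 applies with $D=1$ and every $L$, which proves (a).

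*Lower bounds in (b) and (c).* Write $B_c=dp_c$ and $B_e=Np_e$, so that $B_c+B_e\le B$. We use the inequality $a/y+b/z\ge(\sqrt a+\sqrt b)^2/(y+z)$.

Let $0<\tau\le\tau_c$ and $\alpha_1=\max\{r/m,B/(np_c)\}\le1/2$. The denominator in (3) equals $B_c/\tau_c+B_e/\tau_e$. Thus (3) and (5) give

$$
v(T_1)+v(T_2)\ge(1-\alpha_1)^2rmn\left[\frac{m\tau}{B_c+(\tau/\tau_e)B_e}+\frac{n\tau_e}{B_e}\right]\ge\frac{(1-\alpha_1)^2\,\Phi(\tau)}{1+\tau/\tau_e}. \tag{6}
$$

Next, suppose that $\alpha_2<1$ bounds both $(r+h)/m$ and $B/(np_c)$ for every design. Then (4) and (5) give

$$
v(T_1')+v(T_2)\ge(1-\alpha_2)^2rmn\left[\frac{m\tau_c}{B_c}+\frac{n\tau_e}{B_e}\right]\ge(1-\alpha_2)^2\,\Phi(\tau_c). \tag{7}
$$

Every procedure has $h/m\le B/(rmp_e)$. A procedure that buys whole rows has $h/m\le B/(mnp_e)<B/(np_c)$. So we may take $\alpha_2=2/3$ for row procedures, and for all procedures when $B\le rmp_e/4$.

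For (b), apply Lemma 3 with $D=1$ and $x=1/4$, for which its right side is below $0.9$. Use (6) with $\tau=\min\{\tau_c,\tau_e\}$, and use (7) in the two cases just described.

In (c) we have $m,n\to\infty$ and $\alpha_1\to0$. We may take $\alpha_2\to0$ for row procedures, and for all procedures when $B=o(rmp_e)$. The dimensions of the subspaces tend to infinity, so for each fixed $x<1$ the right side in Lemma 3 tends to zero. Now use (6) with $\tau=\tau_c$, and (7).

*Upper bounds in (b).* Corollary 1 with $d=\lfloor B/(2p_c)\rfloor$ and $s=\lfloor B/(2np_e)\rfloor$ gives error $O(\Phi(\tau_c))$. If $B\ge C_0\bar kmp_e$, we can instead replace each column query by $m$ entry queries. Corollary 1 uses no relation between the two prices or the two variances. It thus applies with $(mp_e,\sigma_e)$ in place of $(p_c,\sigma_c)$, and gives $O(\Phi(\tau_e))$.

*Upper bound in (c).* Let $\zeta=\max\{B_0/B,\bar k/m\}^{1/4}$, which tends to zero. Apply Theorem 1 with $\varepsilon=\zeta$, $\delta=\eta=1/40$ and

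$$
d=\Big\lfloor\big((1-2\zeta)\varphi+\zeta\big)\frac B{p_c}\Big\rfloor,\qquad
s=\Big\lfloor\big((1-2\zeta)(1-\varphi)+\zeta\big)\frac B{np_e}\Big\rfloor .
$$

The cost is at most $B$. We have $k=O(\bar k/\zeta^2)$, $\zeta B/p_c\ge\bar k/\zeta^3$ and $\zeta B/(np_e)\ge r/\zeta^3$. Hence the hypotheses eventually hold, $k/m\to0$ and $\Gamma\to1$. The error is at most

$$
(1+o(1))\frac{rmn}{B}\left(\frac{m\tau_c}{\varphi}+\frac{n\tau_e}{1-\varphi}\right)=(1+o(1))\Phi(\tau_c).\qquad∎
$$

## 5 Conclusion

The denseness assumption, the condition number and the error floor can all be removed from the guarantee for two-cost matrix completion. For sampling by rows and columns, truncCUR attains the minimax error together with its leading constant, and the best split of the budget has a closed form.

Two questions remain for procedures that scatter their entry queries. When $\tau_c\le\tau_e$ and the two are comparable, we determine the leading constant only within the factor $1+\tau_c/\tau_e\le2$. When $\tau_c\gg\tau_e$, our bounds need not match for budgets between $rmp_e/4$ and $C_0\bar kmp_e$. In addition, our optimality claims assume $\bar k\le m$, although Theorem 1 does not. We have not evaluated the algorithm experimentally.

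## Supplementary Material

### Proof of Lemma 1

If $(I-\Pi)Y=0$, then $Y$ has rank at most $r$ and both sides vanish. Otherwise rescale so that $\|(I-\Pi)Y\|_2=1$. Since $\Pi Y$ has rank at most $r$, we have $\sigma_{r+1}(Y)\le1$.

Put $S=YY^T$, $Q=I-P$, $K=Q\Pi Q$ and $J=QSQ$. The matrices $Q$ and $S$ commute. Also $0\preceq K\preceq I$ and $0\preceq J\preceq I$.

Our normalization gives $(I-\Pi)S(I-\Pi)\preceq I-\Pi$, which rearranges to

$$\Pi S\Pi\preceq I-\Pi-S+\Pi S+S\Pi .$$

Multiplying by $Q$ on both sides, we obtain

$$
Q\Pi S\Pi Q\preceq Q-K-J+KJ+JK=Q-(K-J)^2-(K-K^2)-(J-J^2)\preceq Q .
$$

Thus $\|Q\Pi Y\|_2\le1$. ∎

### Proof of Lemma 2

Put $X_*=\hat U^TA$, $R=A-\hat UX_*$, $\nu=mn\sigma_e^2$ and $\gamma=\sqrt{r/s}\le1/4$. Let $X_0$ be the pilot estimate, and let $X_1,X_2$ be the estimates after the two corrections. Note that $\sum_iu_iu_i^T=I$.

*The pilot.* This part follows [10,11]. We claim that $H\succ0$ and $\operatorname{tr}H^{-1}=1$ throughout. This holds initially. Whenever it holds, $H\succeq I$, so $F\succ H^{-1}$ and $\Delta:=\operatorname{tr}F-1>0$.

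The identity $F-H^{-1}=\frac12FH^{-1}$ gives $\operatorname{tr}(FH^{-1})=2\Delta$. The same identity and the Cauchy–Schwarz inequality give

$$
\operatorname{tr}F^2=\operatorname{tr}(FH^{-1})+\tfrac12\operatorname{tr}(F^2H^{-1})\ge2\Delta+\frac{(2\Delta)^2}{2\operatorname{tr}H^{-1}}=2\Delta+2\Delta^2 .
$$

Hence $\sum_ig_i=\operatorname{tr}F^2/\Delta-(1+\Delta)\ge1$, and the sampling distribution is well defined. The updated $H$ is positive definite. By the Sherman–Morrison formula, its inverse has trace

$$
\operatorname{tr}F-\frac{u_i^TF^2u_i}{g_i+u_i^TFu_i}=\operatorname{tr}F-\Delta=1 .
$$

This proves the claim.

After $4r$ steps, $I\preceq H=-rI+\sum_aw_au_{i_a}u_{i_a}^T$. So the smallest eigenvalue of the weighted Gram matrix exceeds $r$, and

$$
\|X_0-X_*\|_F^2\le\frac1r\sum_{a=1}^{4r}w_a\|y_a-X_*^Tu_{i_a}\|_2^2 .
$$

Given the past, each summand has expectation

$$
\frac{\sum_{i:g_i>0}\left(\|R^Te_i\|_2^2+n\sigma_e^2\right)}{\sum_i\max\{g_i,0\}}\le\rho+\nu .
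$$

Therefore $\mathbb E\|X_0-X_*\|_F^2\le4(\rho+\nu)$.

*One correction.* Consider a correction with $q$ rows that starts from $X$ and produces $X^+$. Let $\Xi\in\mathbb R^{q\times n}$ be its noise, and let $K\in\mathbb R^{r\times q}$ have columns $u_{i_a}/(q\pi_{i_a})$. Then $X^+-X_*=\Psi+K\Xi$, where

$$
\Psi=\frac1q\sum_{a=1}^q\frac{u_{i_a}e_{i_a}^T(A-\hat UX)}{\pi_{i_a}}-\hat U^T(A-\hat UX).
$$

Given $X$, this is a centered average of independent terms. We have $\pi_i\ge\|u_i\|_2^2/(2r)$. The arithmetic–geometric mean inequality also gives $\pi_i^2\ge\|u_i\|_2^2/(rm)$. These two bounds imply, respectively,

$$
\mathbb E\big[\|\Psi\|_F^2\mid X\big]\le\frac{2r}{q}\left(\rho+\|X-X_*\|_F^2\right),\qquad\|K\|_F^2\le\frac{rm}{q}. \tag{8}
$$

The second bound holds for every outcome of the sampling.

*Both corrections.* The noise $\Xi$ is independent of $(\Psi,K)$, so (8) gives

$$
\mathbb E\|X_1-X_*\|_F^2\le\frac{2r}{s_1}(5\rho+4\nu)+\frac{r\nu}{s_1}\le10\gamma(\rho+\nu).
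$$

Next, $s_2\ge s(1-5\gamma^2-\gamma)\ge s(1-9\gamma/4)$. Thus $s/s_2\le\min\{16/7,\,1+6\gamma\}$. From now on $\Psi,K,\Xi$ refer to the second correction. By (8),

$$
\mathbb E\|\Psi\|_F^2\le\tfrac{32}{7}\gamma^2\left(\tfrac72\rho+10\gamma\nu\right)\le46\gamma(\rho+\gamma^2\nu),
\qquad n\sigma_e^2\|K\|_F^2\le(1+6\gamma)\gamma^2\nu .
$$

By Markov's inequality, except with probability $\eta$,

$$
\Sigma:=\rho+\|\Psi\|_F^2+n\sigma_e^2\|K\|_F^2\le\left(1+\frac{52\gamma}{\eta}\right)(\rho+\gamma^2\nu).
$$

Finally, condition on everything except $\Xi$. The error $\|A-\hat UX_2\|_F=\|R-\hat U(\Psi+K\Xi)\|_F$ has second moment $\Sigma$. As a function of $\Xi/\sigma_e$, it has Lipschitz constant at most $\sigma_e\|K\|_2\le\sqrt{\Sigma/n}$. By (F2), it is at most $\sqrt\Sigma\,(1+\sqrt{2\log(1/\delta)/n})$ except with probability $\delta$. Since $\gamma^2\nu=rmn\sigma_e^2/s$, the lemma follows. ∎

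### Proof of Corollary 1

The stated $k$ corresponds to $\varepsilon=1/2$ and $\delta=\eta=1/40$, and it satisfies $k\le14\bar k$. Use the notation of Section 3.1 with $C=A_0M$, so that $\tilde C=C+EM+G$. Except with probability $1/40$, inequality (2) holds for $A_0$.

The matrix $Z=P\tilde C-C$ has rank at most $2r$. Expanding $\|\tilde C-P\tilde C\|_F^2\le\|\tilde C-C\|_F^2$ gives $\|Z\|_F^2\le2\langle EM+G,Z\rangle$. Hence

$$
\|(I-P)C\|_F\le\|Z\|_F\le2\|EM\|_F+2\sqrt{2r}\,\|G\|_2 .
$$

We have $\mathbb E\|EM\|_F^2=\frac dn\|E\|_F^2$ and $\mathbb E\|G\|_2=O(\sigma_c\sqrt m)$. Apply Markov's inequality to the right side, with failure probability $1/40$. Combining the result with (2) and the triangle inequality gives

$$\|(I-P)A\|_F^2=O\left(\|E\|_F^2+rmn\sigma_c^2/d\right).$$

Lemma 2, which holds for arbitrary $A$, completes the proof. ∎

### Proof of Lemma 3

Fix $\theta,\omega>0$, and let $Z$ be a centered Gaussian element of $T$ with covariance $\omega^{-1}I$.

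*A linear model.* First run the procedure on $A=\lambda UV^T+Z$, where $\lambda>0$ is fixed. Given the internal randomness, each query is a function of the earlier answers. The likelihood is therefore the product of the Gaussian densities of the answers. It follows that the posterior of $Z$ is Gaussian, with precision operator $\Lambda$ on $T$ given by

$$\langle Z',\Lambda Z'\rangle=\omega\|Z'\|_F^2+\sum_{i,j}w_{ij}(Z'_{ij})^2 .$$

For $\xi\sim\mathcal N(\mu,\sigma^2)$ we have $\mathbb Ee^{-\theta\xi^2}\le(1+2\theta\sigma^2)^{-1/2}$. Applying this in an eigenbasis of $\Lambda$ gives

$$
\mathbb E\big[e^{-\theta\|A-\overline A\|_F^2}\mid\text{answers, internal randomness}\big]\le e^{-\frac12\operatorname{tr}\psi(\Lambda)},\qquad\psi(y)=\log(1+2\theta/y).
$$

Let $T_l$ be the subspaces for the realized design. Put $D_l=\dim T_l$ and $v_l^\omega=D_l^2/(\omega D_l+\operatorname{info}(T_l))$. The compression of $\Lambda$ to $T_l$ has trace $\omega D_l+\operatorname{info}(T_l)$.

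The function $\psi$ is positive and convex. Apply Jensen's inequality in an orthonormal basis of $T$ that extends bases of the $T_l$. This gives

$$
\operatorname{tr}\psi(\Lambda)\ge\sum_lD_l\log\Big(1+\frac{2\theta v_l^\omega}{D_l}\Big)\ge\sum_lD\log\Big(1+\frac{2\theta v_l^\omega}{D}\Big)\ge D\log\Big(1+\frac{2\theta L_\omega}{D}\Big).
$$

Here $L_\omega$ is the minimum of $\sum_lv_l^\omega$ over all possible designs. There are finitely many designs, so $\liminf_{\omega\to0}L_\omega\ge L$. We have shown that, for every $\lambda$,

$$
\mathbb E\,e^{-\theta\|A-\overline A\|_F^2}\le(1+2\theta L_\omega/D)^{-D/2}. \tag{9}
$$

*Passing to rank $r$.* Write $Z=Z_1V^T+UZ_2^T$ with $Z_1=(I-UU^T)ZV$ and $Z_2=Z^TU$. Define

$$
A_\lambda=\lambda(U+Z_1/\lambda)(V+Z_2/\lambda)^T=\lambda UV^T+Z+Z_1Z_2^T/\lambda .
$$

Fix $Z$ and let $\lambda\to\infty$. The leverage scores of the range of $V+Z_2/\lambda$ tend to $r/n<\beta r/n$. Hence $A_\lambda\in\mathcal M$ for all large $\lambda$.

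The matrices $A_\lambda$ and $\lambda UV^T+Z$ differ by a term that tends to zero, and the number of queries is bounded. By the chain rule, the Kullback–Leibler divergence between the two laws of the run tends to zero. By Pinsker's inequality, so does their total variation distance. Moreover, $e^{-\theta\|A-\overline A\|_F^2}$ is bounded and Lipschitz in $A$, uniformly in $\overline A$.

Dominated convergence over $Z$ and (9) now give

$$
\inf_{A\in\mathcal M}\mathbb E_Ae^{-\theta\|A-\overline A\|_F^2}\le(1+2\theta L_\omega/D)^{-D/2}.
$$

Let $\omega\to0$. By Markov's inequality, the infimum in the lemma is at most $e^{\theta xL}(1+2\theta L/D)^{-D/2}$. The choice $\theta=D(1-x)/(2xL)$ gives the claim. ∎

### Proof of Lemma 4

Suppose that a procedure with budget $B$ has squared error at most $z<\infty$, with probability at least $0.9$, on every $A\in\mathcal M$. Call this event success. Put $Q=B/p_c\le\bar k/64\le n/64$. Since $p_c<mp_e$, every run observes at most $mQ$ positions.

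Let $b=\lceil n/(\beta r)\rceil$. Then $b\le2n/(\beta r)$ and $rb\le n/2$. Choose distinct rows $i_1,\dots,i_r$ uniformly at random. Independently, choose disjoint sets $J_1,\dots,J_r$ of $b$ columns uniformly at random. For $\lambda>2\sqrt z$, define

$$
A=\lambda\sum_{l=1}^re_{i_l}\mathbf 1_{J_l}^T,\qquad A^{(l)}=A-\lambda e_{i_l}\mathbf 1_{J_l}^T .
$$

All these matrices lie in $\mathcal M$: take the columns of $V$ in Definition 1 to be $\mathbf 1_{J_l}/\sqrt b$. Their pairwise distances exceed $2\sqrt z$.

Run the procedure on $A$ and on each $A^{(l)}$, with the same internal randomness and noise. Let $\mathcal E_l$ be the event that the run on $A^{(l)}$ succeeds and observes no position of $\{i_l\}\times J_l$. On $\mathcal E_l$, the run on $A$ is identical to it, so its output is within $\sqrt z$ of $A^{(l)}$. The events $\mathcal E_l$ are therefore disjoint, and each implies failure on $A$.

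To bound $\mathbb P(\mathcal E_l)$, condition on the other $r-1$ blocks, the internal randomness and the noise. This fixes the run on $A^{(l)}$. Fewer than $m/4$ rows contain more than $4Q$ observed positions, and $i_l$ is uniform on $m-r+1\ge m/2$ rows. So with probability at least $1/2$, row $i_l$ contains at most $4Q$ observed positions.

Given such a row, draw the elements of $J_l$ one at a time. Each is drawn from at least $n/2$ columns. They all avoid the observed positions with probability at least

$$
(1-8Q/n)^b\ge e^{-16Qb/n}\ge e^{-32Q/(\beta r)}\ge(10r)^{-1/2}.
$$

Hence $\mathbb P(\mathcal E_l)\ge0.45\,(10r)^{-1/2}$. The procedure fails on the random matrix $A$ with probability at least $0.45\sqrt{r/10}>0.1$, a contradiction. ∎
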